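# On Long Steps in the Primal-Dual Affine Scaling Method: A Doubly Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual affine scaling method moves the primal and dual iterates by a common step, a fraction $\alpha_k$ of the way to the boundary, and never centers. We prove that no choice of long steps makes it polynomial. Let $n$ be large, $(\log_2 n)^{10}/\sqrt n\le a<1$ and $M=\lfloor (a\sqrt n)^{1/9}\rfloor$. We construct a linear program with $n$ variables and polynomial bit size, and an open set of starting points around a point of its central path. From these points, every sequence of fractions in $[a,1)$ needs at least $2^{2^{M/3}}$ iterations to halve the duality gap. The fraction $1/(8\sqrt n)$ does so in $O(n)$ iterations from any equally well centered start. Thus the threshold $n^{-1/2}$ is sharp up to logarithmic factors. The lower bound extends to all feasible directions whose relative first order change in each complementarity product is at most a constant times that of the gap. It also covers the Dikin-type direction of Jansen, Roos and Terlaky.

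**Key words:** Linear programming, primal-dual affine scaling, centering, step size, lower bounds.

**Abbreviated title:** Long steps without centering

## 1 Introduction

Our setting is the linear program

$$\text{minimize } c^Tx,\qquad Ax=b,\quad x\ge 0, \tag{1}$$

in $n$ variables, together with its dual

$$\text{maximize } b^Ty,\qquad A^Ty+s=c,\quad s\ge 0. \tag{2}$$

The following hold throughout.

**Assumption 1** *Both (1) and (2) are strictly feasible.*

**Assumption 2** *The rows of $A$ are linearly independent.*

The primal-dual affine scaling method is the damped Newton method for the optimality conditions of this pair. Monteiro, Adler and Resende [8] proved it polynomial from a centered start when the step is very short. Mizuno and Nagasawa [7] obtained a polynomial bound with steps limited by a potential function. Saigal [11] studied steps that go a fixed fraction of the way to the boundary. He proved that the iterates converge, described the possible non-optimum limits, and asked for an example showing that centering is needed.

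An example built for one fraction and one starting point would leave two remedies available: perturb the start, or choose the long steps more cleverly. We give an example that excludes both, at the level of iteration counts. Fix $0<\epsilon<1/2$. On our program, every run that starts near a specified central point and uses fractions of at least $n^{-1/2+\epsilon}$ needs $2^{2^{\Omega(n^{\epsilon/9})}}$ iterations to halve the gap. The fractions may be adaptive, random, or chosen with knowledge of the whole future. The directions may also vary, within a class defined in Section 2. We do not claim that the limit is non-optimum.

Earlier lower bounds are of a different kind. Todd and Ye [12] proved a bound of about $n^{1/3}$ for long step primal-dual methods. The exponential bound of Allamigeon, Benchimol, Gaubert and Joswig [1] concerns methods that stay near the central path, and uses coefficients with exponentially many bits. Megiddo and Shub [6] showed that trajectories started near the boundary can imitate the simplex method. Outside finite linear programming, Vanderbei [13] showed that discrete affine scaling steps can stall along a curved boundary. Muramatsu and Vanderbei [9] gave a semidefinite program on which several primal-dual versions fail.

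The parts of our example are known. Its inequalities belong to the family of Klee and Minty [5] and Murty [10]. Their weights come from Yarotsky's sawtooth approximation of the square [14], used in optimization by Beach, Hildebrand and Huchette [2]. We repeat a constraint to steer the central path, as do Deza, Nematollahi, Peyghami and Terlaky [3].

The new element is a two stage mechanism. A first chain of inequalities makes one slack oscillate. Long steps turn this oscillation into an exponential loss of centrality in a second, longer chain. The iterates must then make exponentially many pivots in the second chain. Each pivot multiplies the logarithm of one complementarity product by a factor larger than one, and this logarithm bounds from below the cost of the next pivot.

Section 2 describes the method and treats short steps. Section 3 constructs the linear program. Sections 4 and 5 analyze the two stages, and Section 6 proves the main theorem. Section 7 contains some remarks.

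## 2 The Method and Its Directions

At an interior solution $(x,y,s)$, write $w_j=x_js_j$ and $\theta=x^Ts$. For a direction with $A\Delta x=0$ and $A^T\Delta y+\Delta s=0$, put

$$u_j=-\frac{\Delta x_j}{x_j},\qquad v_j=-\frac{\Delta s_j}{s_j},\qquad \rho_j=u_j+v_j .$$

Thus $s_j\Delta x_j+x_j\Delta s_j=-\rho_jw_j$. Given $\kappa\ge1$, call the direction *$\kappa$-bounded* if

$$\sum_j\rho_jw_j=\theta\qquad\text{and}\qquad|\rho_j|\le\kappa\ \text{ for all } j. \tag{3}$$

The first condition only fixes the length of a direction that decreases the gap. The affine scaling direction has $\rho_j=1$ for all $j$. The usual centering term adds to $\rho_j$ a multiple of $\theta/(nw_j)$, which is unbounded as $w_j\to0$.

We study the following scheme.

**Step 0** Take an interior solution $(x^0,y^0,s^0)$ and set $k=0$.

**Step 1** Choose a $\kappa$-bounded direction.

**Step 2** Compute $\phi_k=\max_j\max\{u_j,v_j\}$. Choose $\alpha_k\in(0,1)$ and put $t_k=\alpha_k/\phi_k$.

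**Step 3** Add $t_k(\Delta x,\Delta y,\Delta s)$ to the iterate, increase $k$ by one, and return to Step 1.

Our first lemma describes a single step.

**Lemma 1** *The following hold at iteration $k$.*

1. *The gap at step length $t$ is $(1-t)\theta$. Also $\phi_k\ge1$.*
2. *$\sum_jw_j(u_j^2+v_j^2)\le\kappa^2\theta$.*
3. *During the step, no $x_j$ or $s_j$ grows by more than the factor $1+(1+\kappa)\alpha_k$.*
4. *The quantity $\log(w_j\theta^\kappa)$ is non-increasing along the step. At step length $t\le t_k$ it has fallen by at least $t^2(u_j^2+v_j^2)/(4+2\kappa)$.*

**Proof:** We have $\sum_jw_ju_jv_j=\Delta x^T\Delta s=0$. With (3), this gives the formula for the gap and Part 2. The gap is positive for all $t<1/\phi_k$, so $\phi_k\ge1$. Part 3 follows from $1-tu_j=1+tv_j-t\rho_j$ and $t\le\alpha_k$, and from the same identity with $u_j,v_j$ exchanged. Finally,

$$\frac{d}{dt}\log(1-tu_j)=-u_j-\frac{tu_j^2}{1-tu_j}\le-u_j-\frac{tu_j^2}{2+\kappa}.$$

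Add the corresponding inequality for $v_j$ and the inequality $\kappa\frac{d}{dt}\log(1-t)\le-\kappa$. Integration gives Part 4. ■

For comparison we record what short steps achieve. This is essentially the argument of [8], stated for fractions of the step to the boundary.

**Theorem 2** *Let $L\ge1$ and $w_j^0\ge\theta_0/(2n)$ for all $j$. Use the affine scaling direction with $0<a\le\alpha_k\le1/(8\sqrt nL)$. Then $\theta_k\le e^{-L}\theta_0$ for every $k>2\sqrt nL/a$.*

**Proof:** Suppose that $w_j/\theta\ge1/(4n)$ for all $j$ at iteration $i$. By Lemma 1, $|u_j|,|v_j|\le2\sqrt n$, and so $t_i\ge a/(2\sqrt n)$. Since $u_j+v_j=1$, we also have $t_i|u_j|,t_i|v_j|\le\alpha_i\le1/8$. The step multiplies $w_j/\theta$ by

$$1+\frac{t_i^2u_jv_j}{1-t_i}\ge\exp(-4\alpha_i\sqrt n\,t_i)\ge \exp\Big(-\frac{t_i}{2L}\Big).$$

If $\theta_k>e^{-L}\theta_0$, then $\sum_{i<k}t_i<L$. As $e^{-1/2}>1/2$, the supposition holds up to iteration $k$ by induction. Hence $ka/(2\sqrt n)<L$. ■

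## 3 The Linear Program

The program is made from two copies of one chain of inequalities. Let $q\ge2$, $h>0$ and $|\tau|\le h$. For $\xi\in\mathbb R^q$, put $\xi_0=\tau$ and

$$z_{i,\sigma}=\xi_i+h-2\sigma\xi_{i-1}\quad(1\le i\le q,\ \sigma=\pm1),\qquad P(\xi,h)=\sum_{i=1}^q4^{-i}(2\xi_i+h).$$

Note that

$$z_{i,-\sigma}=z_{i,\sigma}+4\sigma\xi_{i-1}. \tag{4}$$

The *tent orbit* of $\tau$ with height $h$ is defined by $\xi_0^*=\tau$ and $\xi_i^*=2|\xi_{i-1}^*|-h$. It stays in $[-h,h]$. Let $\sigma_i$ be the sign of $\xi^*_{i-1}$, with either choice at zero.

**Lemma 3** *The tent orbit has the following properties.*

1. *$P(\xi^*,h)=\big(\tau^2-4^{-q}(\xi_q^*)^2\big)/h$.*
2. *For all $\xi$, $P(\xi,h)-P(\xi^*,h)=\sum_l\pi_lz_{l,\sigma_l}$, where $\pi_l\ge2^{1-l-q}$ depends only on the signs. If all $z_{i,\sigma}\ge0$, then*
$$|\xi_i-\xi_i^*|\le\sum_{l\le i}2^{i-l}z_{l,\sigma_l}\le2^{i+q}\big(P(\xi,h)-P(\xi^*,h)\big).$$
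3. *If $|\xi_{q-1}^*|\le7h/8$, then $|\xi_{i-1}^*|\ge2^{i-q}h/8$ for $1\le i<q$.*
4. *At the points $\tau=-h+j2^{2-q}h$, $0\le j\le 2^{q-1}$, the value $\xi_{q-1}^*$ is alternately $h$ and $-h$.*

**Proof:** Part 1 follows by summing $h(2\xi_i^*+h)=4(\xi_{i-1}^*)^2-(\xi_i^*)^2$ with weights $4^{-i}$. For Part 2, iterate

$$\xi_i-\xi_i^*=z_{i,\sigma_i}+2\sigma_i(\xi_{i-1}-\xi_{i-1}^*).$$

This gives $\pi_l=2^{1-l}(2^{-l}\pm2^{-l-1}\pm\cdots\pm2^{-q})\ge2^{1-l-q}$, and both inequalities follow.

Next, $h-|\xi_i^*|\le2|\xi_{i-1}^*|$ and $h-|\xi_{l+1}^*|\le2(h-|\xi_l^*|)$. Hence $h-|\xi_{q-1}^*|\le2^{q-i}|\xi_{i-1}^*|$, which proves Part 3. Part 4 holds because the tent map takes each half of $[-h,h]$ linearly onto the whole interval. ■

From now on $\kappa$ is fixed, and

$$\frac{(\log_2n)^{10}}{\sqrt n}\le a<1,\qquad M=\lfloor(a\sqrt n)^{1/9}\rfloor. \tag{5}$$

Let $m$ be the largest integer with $2M^24^m\le n$. The letters $C$ and $\gamma$ denote positive constants that depend only on $\kappa$ and may change between occurrences. The same applies to the constants in $O(\cdot)$. We take $n$ sufficiently large in terms of $\kappa$. Then $M\ge\log_2n$, and

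$$m\le M/2,\qquad a\ge2^{-M/2},\qquad \frac{M^8}{3}\le\frac{\sqrt n}{3M}\le2^m\le\frac{\sqrt n}{M}. \tag{6}$$

The program has free variables $\tau,p\in\mathbb R$, $\zeta\in\mathbb R^m$ and $\eta\in\mathbb R^M$. Put $\zeta_0=\eta_0=\tau$. It is

$$\text{minimize }\ F=-100\tau+P(\zeta,1)+p \tag{7}$$

subject to the nonnegativity of the slacks

$$\begin{aligned}
x_0&=100-\tau,\\
x_1&=p,\\
x_2&=p+h/2-P(\eta,h),\\
x_{(i,\sigma)}&=\zeta_i+1-2\sigma\zeta_{i-1},&&1\le i\le m,\ \sigma=\pm1,\\
x_{[i,\sigma]}&=\eta_i+h-2\sigma\eta_{i-1},&&1\le i\le M,\ \sigma=\pm1.
\end{aligned}$$

Here $h$ abbreviates the affine function $4-x_{(m,+)}/4$. The constraint $x_0\ge0$ is listed $n-2m-2M-2$ times, so there are $n$ slacks in all.

We name two indices, $f=(m,+)$ and $g=[M,+]$. Let $K$ consist of the index $2$ and all indices $[i,\sigma]$. The slacks in $K$ are homogeneous linear functions of $(\eta,h,\tau,p)$, and each is increasing in $h$.

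The slacks $x_0,x_1,x_{(i,+)},x_{[i,+]}$ determine the free variables. Expressing the other slacks and $F$ in terms of them puts (7) in the form (1). The matrix has full row rank, and each entry of the data is a dyadic number with $O(M)$ bits.

The point $\tau=0$, $p=1$, $\zeta=0$, $\eta=0$ is strictly feasible. On a level set of $F$, the inequalities $\tau\le100$, $\zeta_i\ge-1$ and $p\ge0$ bound $\tau,\zeta,p$, and hence $h$. Then $\eta_i\ge-h$ and $x_2\ge0$ bound $\eta$. The level sets are therefore bounded, and the dual is strictly feasible.

Our starting points form the set $\mathcal U$ of interior solutions with

$$|\theta-10^4|<2^{-m},\qquad\frac{\theta}{2n}<w_j<\frac{2\theta}{n}\quad\text{for all $n$ indices } j.$$

This set is open relative to the feasible solutions, and contains the central point with gap $10^4$.

Fix a run that starts in $\mathcal U$, halves the gap after finitely many iterations, and satisfies

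$$t_k\ge a/\sqrt n\qquad\text{whenever }\phi_k\le\sqrt n. \tag{8}$$

Condition (8) holds in particular if all $\alpha_k\ge a$. Let $\Gamma$ be the polygonal path through the iterates, stopped at the point where $\theta=\theta_0/2$.

Let $s_0$ be the sum of the dual variables of the copies of $x_0$. Sums over $j$ will count these copies as the single index $0$. Put $G=\sum_{j\ne0}w_j$ and $G_K=\sum_{j\in K}w_j$. By Lemma 1, no $w_j$ grows by more than the factor $2^\kappa$ between two points of $\Gamma$. Hence, on $\Gamma$,

$$\theta=x_0s_0+G,\qquad G\le CM/n,\qquad \varepsilon:=4^mG\le C/M. \tag{9}$$

The copies of $x_0$ have a common ratio $u_0$. By Part 2 of Lemma 1 and (9), $|u_0|\le2\kappa$, so each copy has $|v_j|\le3\kappa$. By (3), the average of $\rho_j$ over the copies, weighted by $w_j$, is at least $(\theta-\kappa G)/\theta\ge1/2$. At iterates with $|\tau|\le4$ we therefore have

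$$|\Delta\tau|+|\Delta s_0|\le C,\qquad \frac12\le\frac{\Delta\tau}{x_0}-\frac{\Delta s_0}{s_0}\le|\Delta\tau|+|\Delta s_0|. \tag{10}$$

Dual feasibility will be used in the following form. Suppose a change of the free variables changes the slacks by $d_j$ and the objective by $dF$. Then

$$\sum_js_jd_j=dF,\qquad\sum_j\Delta s_jd_j=0. \tag{11}$$

Changing $p$ alone gives $s_1+s_2=1$. Also, for any primal feasible point with values $F'$ and $\tau'$, (11) gives

$$F'-F\ge-s_0(\tau'-\tau)-G. \tag{12}$$

The next two lemmas locate the path. We write $\zeta^*$ for the tent orbit of $\tau$ with height $1$.

**Lemma 4** *At a point of $\Gamma$ with $|\tau|\le1/2$:*

1. *$p\le G$ and $|\zeta_i-\zeta_i^*|\le\sum_{l\le i}2^{i-l}x_{(l,\sigma_l)}\le2^{i-m}\varepsilon$.*
2. *$|x_f-4\max\{0,-\zeta_{m-1}^*\}|\le2\varepsilon$ and $2.9\le h\le4$.*
3. *$\theta=(100-\tau)(100-2\tau)+O(2^{-m})$.*
4. *$\sum_{j\in K}s_j\le3G_K$.*

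**Proof:** For $|\tau'|\le1$, take $\zeta$ to be the tent orbit of $\tau'$, with $\eta=0$ and $p=0$. This point has $3\le h\le4$ and is feasible. By Lemma 3 its objective value $F^*(\tau')$ satisfies

$$-4^{-m}\le F^*(\tau')+100\tau'-\tau'^2\le0 .$$

With $\tau'=\tau$, inequality (12) reads $P(\zeta,1)-P(\zeta^*,1)+p\le G$. Lemma 3 now gives Part 1, and Part 2 follows. Lemma 3 also gives $F\ge F^*(\tau)$. Thus (12) with $\tau'=\tau\pm2^{-m}$ yields $s_0=100-2\tau+O(2^{-m})$, which proves Part 3.

Finally, replace $\eta$ by $0$ at the current point. The objective is unchanged, and only the slacks in $K$ change. Their new values $x_j'$ are at least $h/6>1/3$. By (11), $\sum_Ks_jx_j'=G_K$, and Part 4 follows. ■

**Lemma 5** *On $\Gamma$, $|\theta-10^4|\le1$ implies $|\tau|<1/2$. Also, $\tau\le7/2$ implies $\theta\ge7000$. In particular, $\Gamma$ ends with $\tau>7/2$.*

**Proof:** Suppose $|\tau|\ge1/2$. Then $P(\zeta,1)\ge1/5$. This follows from Lemma 3 if $|\tau|\le1$, and from $\zeta_i\ge1$ otherwise. Since $F^*(0)\le0$, inequality (12) with $\tau'=0$ gives $(s_0-100)\tau\le G-1/5<0$. Hence $\theta\le9950+G$ if $\tau\ge1/2$, and $\theta\ge10050$ if $\tau\le-1/2$.

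For the second claim, use the feasible point $\tau'=4$, $\zeta_i=1+3\cdot2^i$, $\eta_i=4$, $p=2$. It has $F'\le-391$, while always $F\ge-100\tau-1/3$. Thus (12) gives $(100-s_0)(4-\tau)\le10$. If $\tau\le7/2$, then $s_0\ge80$ and $\theta\ge96\cdot80$. ■

## 4 The First Stage

In this section we show that the products indexed by $K\cup\{f\}$ become extremely small almost at once.

Put $\delta=M^{-4}$, and let $\Gamma_1$ be the part of $\Gamma$ on which $\theta\ge\theta_0-\delta$. Within this section, the last step of $\Gamma_1$ is cut off where $\Gamma_1$ ends. The step lengths on $\Gamma_1$ then sum to at most $\log(\theta_0/(\theta_0-\delta))\le\delta$.

By Lemmas 4 and 5, $|\tau|+p\le C\delta$ on $\Gamma_1$. Moreover, $\tau$ begins at $O(2^{-m})$ and ends above $\delta/400$. By (6), $\delta2^m\ge M^4/3$.

Define

$$u_h=-\frac{\Delta h}{h},\qquad r_k=t_ku_h=\frac{h_k-h_{k+1}}{h_k},\qquad Q_k=\sum_{i<k}r_i^2 .$$

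Lemma 4 gives $|r_k|\le0.4$. Call an iterate *balanced* if $w_i\le8w_j$ for all $i,j\in K$. The next lemma says that a balanced second chain is, to a good approximation, simply rescaled with $h$.

**Lemma 6** *For a step of $\Gamma_1$ from a balanced iterate, and for every $j\in K$,*

$$|u_j-u_h|+|v_j+u_h|\le CM(1+\delta|u_h|), \tag{13}$$

$$\log\frac{w_j^{k+1}}{w_j^k}=\log(1-r_k^2)+O(Mt_k+M\delta r_k^2). \tag{14}$$

**Proof:** Write $x_K=\mathcal L(\eta,h,\tau,p)$ with $\mathcal L$ linear. Then

$$\Delta x_K+u_hx_K=\mathcal L(\Delta\eta+u_h\eta,0,0,0)+d,\qquad d=\mathcal L(0,0,\Delta\tau+u_h\tau,\Delta p+u_hp).$$

Since $s_1=1-s_2\ge1/2$, Lemma 1 gives $|\Delta p|=w_1|u_1|/s_1\le C$. Together with (10), this shows that $\|d\|_\infty\le C(1+\delta|u_h|)$.

Put $u_j'=u_j-u_h$ and $v_j'=v_j+u_h$, so that $u'_j+v_j'=\rho_j$. By (11), both $s_K$ and $\Delta s_K$ are orthogonal to every vector $\mathcal L(\eta',0,0,0)$. Taking the inner product of the displayed identity with $\Delta s_K-u_hs_K$ gives

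$$\sum_Kw_ju_j'v_j'=-\sum_Kd_js_jv_j' .$$

Let $V=\max_K|v_j'|$. By Part 4 of Lemma 4,

$$V^2\min_Kw_j\le\sum_Kw_j(v_j')^2=\sum_K(w_j\rho_j+d_js_j)v_j'\le V(\kappa+3\|d\|_\infty)G_K .$$

At a balanced iterate $G_K\le CM\min_Kw_j$, and (13) follows.

Now $t_k|u_j'|$ and $t_k|v_j'|$ are at most $CM(t_k+\delta|r_k|)$. Using $t_k\le\delta$ and $M\delta\le1$, we obtain

$$\frac{w_j^{k+1}}{w_j^k}=1-t_k\rho_j+t_k^2u_jv_j=1-r_k^2+O(Mt_k+M\delta r_k^2).$$

The error is $O(M^{-3})$ and $r_k^2\le0.16$, so taking logarithms gives (14). ■

The products at the start differ by a factor less than $4$. The first term of (14) does not depend on $j$. While $Q_k\le M^2+1$, the error terms sum to $O(M\delta+M^3\delta)=O(1/M)$. By induction,

$$\text{every iterate of $\Gamma_1$ with $Q_k\le M^2$ is balanced.} \tag{15}$$

To apply (8) we need iterates at which $\phi_k$ is not too large.

**Lemma 7** *At a balanced iterate of $\Gamma_1$ with $1\le x_f\le3$, we have $\phi_k\le C2^m\le\sqrt n$.*

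**Proof:** Let $\Phi$ be the largest of the $2n$ numbers $|u_j|,|v_j|$. Since $|\rho_j|\le\kappa$, it is enough to bound one member of each pair.

By Lemma 4, $-7/8\le\zeta_{m-1}^*\le-1/8$. Thus $\sigma_m=-1$, and Lemma 3 gives $|\zeta_{i-1}^*|\ge2^{i-m}/8$ for all $i\le m$. By (4) and Lemma 4,

$$x_{(i,-\sigma_i)}\ge2^{i-m}/4. \tag{16}$$

Fix $l$. Raise $x_{(l,\sigma_l)}$ by one, keeping $\tau,p,\eta$ and the other $x_{(i,\sigma_i)}$ fixed. Then $dF=\pi_l$. The slack $x_{(i,-\sigma_i)}$ changes by at most $2^{i-l+1}$, and each slack in $K$ changes by at most $2^{m-l}$. By (16) and Part 4 of Lemma 4,

$$\sum_{j\ne(l,\sigma_l)}|d_j|s_j\le8\cdot2^{m-l}G=8\varepsilon\,2^{-l-m}.$$

The first identity in (11) gives $s_{(l,\sigma_l)}\ge2^{-l-m}$. The second then gives $|v_{(l,\sigma_l)}|\le8\varepsilon\Phi$.

Next, $\Delta\zeta_i=\Delta x_{(i,\sigma_i)}+2\sigma_i\Delta\zeta_{i-1}$. By (10) and Part 1 of Lemma 4,

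$$|\Delta\zeta_i|\le2^i|\Delta\tau|+\Phi\sum_{l\le i}2^{i-l}x_{(l,\sigma_l)}\le C2^i+2^{i-m}\varepsilon\Phi .$$

With (16), this gives $|u_{(i,-\sigma_i)}|\le C2^m+8\varepsilon\Phi$. The index $f$ is one of these, and $|u_h|=x_f|u_f|/(4h)\le|u_f|$.

For $j\in K$, (13) gives $|u_j|\le2|u_h|+CM$. Also $|v_1|=s_2|v_2|/s_1\le6G\Phi$, and the ratios of the copies of $x_0$ are bounded by $C$. Altogether,

$$\Phi\le C2^m+CM+C\varepsilon\Phi .$$

The lemma follows from (6) and (9). ■

Put $\beta=2^{-M^{3/2}}$. The outcome of the first stage is as follows.

**Theorem 8** *At every point of $\Gamma$ after $\Gamma_1$, we have $w_j\le\beta^4$ for all $j\in K\cup\{f\}$.*

**Proof:** We first show that $Q_k$ exceeds $M^2$ on $\Gamma_1$. Suppose not. By (15), all iterates of $\Gamma_1$ are balanced. Let $N_1$ be the number of its steps that begin with $x_f\in[1,3]$. By Lemma 7 and (8), each of these has length at least $a/\sqrt n$, except possibly the last. Hence, by (5) and (6),

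$$N_1\le1+\frac{\delta\sqrt n}{a}\le\frac{2\delta n}{a\sqrt n}\le C\,4^mM^{-11}.$$

Let $\psi$ be the point of $[3/2,5/2]$ nearest to $x_f$. Along $\Gamma_1$, the variable $\tau$ crosses an interval of length at least $\gamma\delta$. By Part 4 of Lemma 3 and Part 2 of Lemma 4, the total variation of $\psi$ is at least $\gamma\delta2^m$.

On each step $x_f$ is affine, and it changes by $4h_k|r_k|\le16|r_k|$. By the Cauchy-Schwarz inequality, the $N_1$ steps above contribute at most $16M\sqrt{N_1}$ to the variation. Any other step changes $\psi$ only if it changes $x_f$ by at least $1/2$, so it contributes at most $1024r_k^2$. Therefore

$$\gamma M^{-4}2^m\le CM^{-9/2}2^m+1024M^2 .$$

Since $2^m\ge M^8/3$, this is false for large $M$.

Now take the first $k$ with $Q_k>M^2$. Then $Q_k\le M^2+1$, and summing (14) gives $w_j^k\le e^{1-M^2}w_j^0$ for $j\in K$. On $\Gamma_1$ we also have $t_i|u_f|=4h|r_i|/x_f\ge|r_i|$. Part 4 of Lemma 1 thus gives $w_f^k\le Ce^{-\gamma M^2}w_f^0$. Afterwards these products can grow by at most $2^\kappa$, and $Ce^{-\gamma M^2}\le\beta^4$ for large $M$. ■

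## 5 The Second Stage

By Lemma 5, the path reaches $\tau=7/2$. Let $\Gamma_2$ end at the first such point, and begin at the last earlier point with $\tau=3$. Then $\Gamma_2$ lies after $\Gamma_1$, and $3\le\tau\le7/2$ on it.

We write $\eta^*$ for the tent orbit of $\tau$ with height $4$, and $\sigma_i$ now denotes its signs. The symbol $O^*(Y)$ stands for a quantity of absolute value at most $2^{CM}Y$. Note that $O^*(\beta)$ is smaller than any fixed power of $2^{-M}$.

**Lemma 9** *At every point of $\Gamma_2$:*

1. *$x_{(i,-)}\ge2^{i+2}$ and $s_{(i,+)}\ge4^{-i}$ for $1\le i\le m$.*
2. *$x_1\ge1/8$ and $s_2\ge1/2$.*
3. *$s_{[i,+]}+s_{[i,-]}\ge4^{-M}$ and $\eta_i=\eta_i^*+O^*(\beta^4)$ for $1\le i\le M$.*

**Proof:** From $\zeta_0\ge3$ and $\zeta_i\ge2\zeta_{i-1}-1$ we get $\zeta_i\ge1+2^{i+1}$. By (4), $x_{(i,-)}\ge2^{i+2}$.

Raise $x_{(l,+)}$ by one, keeping $\tau,p,\eta$ and the other $x_{(i,+)}$ fixed. Then $dF\ge2\cdot4^{-l}$, and $x_{(i,-)}$ rises by at most $2^{i-l+1}$. No slack in $K$ rises, because $h$ does not. By (11),

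$$s_{(l,+)}\ge2\cdot4^{-l}-2^{-l}G\ge4^{-l}.$$

This proves Part 1. With Theorem 8, it also gives $h=4-O^*(\beta^4)$.

The inequalities in $K$ remain true when $h$ is replaced by $4$. Lemma 3 therefore gives

$$p+2\ge P(\eta,4)\ge P(\eta^*,4)\ge9/4-4^{1-M}.$$

Hence $x_1\ge1/8$, and $s_2=1-s_1\ge1-8G\ge1/2$.

Put $R_i=s_{[i,+]}+s_{[i,-]}$ and $R_{M+1}=0$. Changing $\eta_i$ alone in (11) shows that

$$|R_i-2\cdot4^{-i}s_2|\le2R_{i+1}.$$

Downward induction gives $R_i\le2^{1-i}(2^{1-i}-2^{-M})s_2$. Inserting this bound for $R_{i+1}$ gives $R_i\ge2^{1-i-M}s_2\ge4^{-M}$.

By Theorem 8, the smaller of the two slacks at level $i$ is at most $2\beta^4/R_i$. That slack equals $\eta_i+h-2|\eta_{i-1}|$. Thus $\eta_i=2|\eta_{i-1}|-4+O^*(\beta^4)$, with an error bound uniform in $i$. An error is at most doubled at each later level, and Part 3 follows. ■

The next lemma shows that when both variables of the pair $g$ are small, this pair decides the ratio test.

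**Lemma 10** *At an iterate of $\Gamma_2$ with $x_g\le\beta$ and $s_g\le\beta$, we have $\phi_k=\max\{u_g,v_g\}$.*

**Proof:** By Lemma 9, $s_{[M,-]}\ge4^{-M}/2$, so $x_{[M,-]}=O^*(\beta^4)$. Then (4) and Lemma 9 give $|\eta_{M-1}^*|\le\beta$. Part 3 of Lemma 3 gives $|\eta_{i-1}^*|\ge2^{i-M}/2$ for $i<M$. For these $i$ it follows that $x_{[i,-\sigma_i]}\ge2^{i-M}$. Hence $s_{[i,-\sigma_i]}=O^*(\beta^4)$, and $s_{[i,\sigma_i]}\ge4^{-M}/2$.

The indices other than $0$ and $g$ thus split into

$$T=\{2,\ [M,-]\}\cup\{(i,+):i\le m\}\cup\{[i,\sigma_i]:i<M\},$$

$$B=\{1\}\cup\{(i,-):i\le m\}\cup\{[i,-\sigma_i]:i<M\},$$

with $s_j\ge4^{-M}/2$ on $T$ and $x_j\ge2^{-M}$ on $B$. By Part 2 of Lemma 1, $w_j|u_j|$ and $w_j|v_j|$ are at most $C\sqrt{w_j}$. Hence

$$\Delta x_j=O^*(\sqrt{w_j})\quad(j\in T),\qquad\Delta s_j=O^*(\sqrt{w_j})\quad(j\in B). \tag{17}$$

The value of $\tau$ and the slacks in $T$ determine, in order, $\zeta$, $h$, $\eta$ and $p$. They form a system of affine coordinates in which every slack has coefficients $O^*(1)$. By (10) and (17), all $\Delta x_j$ are $O^*(1)$. Thus $u_j,v_j=O^*(1)$ for $j\in B$.

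Let $d$ be the change in the slacks when $\tau$ rises by one and the slacks in $T$ stay fixed. Then $h$ is fixed, $\zeta_i$ changes by $2^i$, and $\eta_i$ changes by $\pm2^i$. Therefore

$$d_0=-1,\qquad|d_g|=2^{M+1},\qquad d_{(i,-)}=2^{i+1}\le x_{(i,-)},\qquad|d_1|\le2\le16x_1 .$$

Apply the second identity in (11) to $d$. By the Cauchy-Schwarz inequality, the indices $1$ and $(i,-)$ contribute at most $16\sum_{j\ne0}w_j|v_j|\le C\sqrt G$. The other indices of $B$ lie in $K$, and by (17) they contribute $O^*(\beta^2)$. So

$$|\Delta s_0-d_g\Delta s_g|\le C\sqrt G+O^*(\beta^2). \tag{18}$$

With (10), this shows that $|\Delta s_g|\le C$. Now apply (11) to the coordinate direction of an index $j\in T$. It expresses $\Delta s_j$ through $\Delta s_g$ and $\Delta s_B$, so $\Delta s_j=O^*(1)$. Thus $u_j,v_j=O^*(1)$ for $j\in T$, and hence for every $j\ne g$.

In our coordinates, $x_g$ depends only on $\tau$, on $x_f$, and on the slacks of the second chain in $T$. By (17) and Theorem 8,

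$$\Delta x_g=d_g\Delta\tau+O^*(\beta^2). \tag{19}$$

Combining (10), (18) and (19), we get

$$\frac12\le|\Delta\tau|+|\Delta s_0|\le|\Delta x_g|+2^{M+1}|\Delta s_g|+\frac14 .$$

Since $x_g,s_g\le\beta$ and $|u_g+v_g|\le\kappa$, it follows that

$$\max\{u_g,v_g\}\ge2^{-M-4}\beta^{-1}-\kappa .$$

For large $M$ this exceeds $2^{CM}$, and hence every other ratio. ■

## 6 On the Number of Iterations

We now combine the two stages.

**Theorem 11** *For every $\kappa\ge1$ there is an $n_0$ with the following property. Let $n\ge n_0$, and let $a$ and $M$ satisfy (5). Apply the method of Section 2 to the program (7), from any point of $\mathcal U$, with any directions that are $\kappa$-bounded until the gap is halved. Let $N$ be the first index with $\theta_N\le\theta_0/2$, or $N=\infty$ if there is none.*

1. *If $t_k\ge a/\sqrt n$ whenever $\phi_k\le\sqrt n$, then $N\ge2^{M-6}$.*
2. *If $\alpha_k\ge a$ for every $k$, then $N\ge2^{2^{M/3}}$.*

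**Proof:** We may assume that $N$ is finite. Either hypothesis gives (8), so the results of Sections 3 to 5 apply.

By Lemma 3, there are at least $2^{M-5}$ increasing values of $\tau$ in $[3,7/2]$ at which $\eta_{M-1}^*$ is alternately $4$ and $-4$. Call the first point of $\Gamma_2$ with such a value a *marker*. We use (4), Theorem 8 and Lemma 9 at the markers.

- If $\eta_{M-1}^*=-4$, then $x_g\ge15$ and $s_g\le\beta^4$.
- If $\eta_{M-1}^*=4$, then $x_{[M,-]}\ge15$. Hence $s_g\ge4^{-M}/2$ and $x_g=O^*(\beta^4)$.

Thus $x_g-s_g$ alternates in sign from marker to marker. It is affine on each step, so different sign changes need different steps. This proves Part 1.

For Part 2, define the *depth*

$$D=-\log\big(w_g(\theta/\theta_0)^\kappa\big).$$

By Lemma 1 it never decreases along $\Gamma$. By Theorem 8, $D\ge4\log(1/\beta)$ on $\Gamma_2$.

Take two consecutive markers, with depths $D$ and $D'$. At some point between them,

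$$x_g=s_g=\sqrt{w_g}\le2^{\kappa/2}e^{-D/2}.$$

Let $k$ be the first iterate at or after this point. Each variable is monotone on a step, and grows by at most the factor $2+\kappa$. Hence, from that point up to iterate $k$,

$$\max\{x_g,s_g\}\le Ce^{-D/2}\le\beta .$$

A step that begins with $\max\{x_g,s_g\}\le\beta$ keeps this maximum at most $(2+\kappa)\beta$. At the second marker the maximum is at least $4^{-M}/2$, which is larger. So there is a first iterate $k'>k$ with $\max\{x_g,s_g\}>\beta$, and it precedes the second marker. By Part 3 of Lemma 1,

$$(1+\kappa)\sum_{i=k}^{k'-1}\alpha_i\ge\log\frac{\beta}{Ce^{-D/2}}\ge\frac D5 . \tag{20}$$

In particular, $k'-k\ge\gamma D$.

Lemma 10 applies at each of the iterates $k,\dots,k'-1$, and gives $t_i\max\{u_g,v_g\}=\alpha_i$. By Part 4 of Lemma 1, step $i$ raises the depth by at least $\gamma\alpha_i^2\ge\gamma a\alpha_i$. With (20),

$$D'\ge(1+\gamma a)D .$$

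Apply this inequality to successive pairs of markers, and apply the bound $k'-k\ge\gamma D$ to the last pair. Since $a\ge2^{-M/2}$,

$$N\ge\gamma(1+\gamma a)^{2^{M-6}}\ge\gamma\exp(\gamma2^{M/2})\ge2^{2^{M/3}}$$

for large $M$. ■

The corollary below applies the theorem to two known directions.

**Corollary 12** *Fix $0<\epsilon<1/2$. Let $n$ be sufficiently large, $a=n^{-1/2+\epsilon}$ and $M=\lfloor n^{\epsilon/9}\rfloor$. Start the program (7) from any point of $\mathcal U$.*

1. *With any fractions in $[a,1)$, the primal-dual affine scaling method needs at least $2^{2^{M/3}}$ iterations to halve the gap.*
2. *The same holds for the Dikin-type direction of [4], for which $s_j\Delta x_j+x_j\Delta s_j$ is proportional to $-w_j^2$.*
3. *With the steps $t_k=\min\{n^{-1+\epsilon},1/(2\phi_k)\}$, the primal-dual affine scaling method needs at least $2^{M-6}$ iterations to halve the gap.*

**Proof:** Parts 1 and 3 are Theorem 11 with $\kappa=1$. In Part 2, rescaling the direction does not affect the iterates, and the normalization in (3) gives

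$$\rho_j=\frac{w_j\theta}{\sum_iw_i^2}\in\Big(0,\frac{nw_j}{\theta}\Big].$$

Since $\rho_j>0$, we have $(1-tu_j)(1-tv_j)\le(1-t\rho_j/2)^2\le1$. Thus no product increases, and $w_j\le2\theta_0/n$ throughout. Hence $\rho_j\le4$ while $\theta\ge\theta_0/2$, and the theorem applies with $\kappa=4$. ■

## 7 Concluding Remarks

Theorems 2 and 11 determine, up to logarithmic factors, how long a step the primal-dual affine scaling method can take safely from a centered start. The fraction $1/(8\sqrt n)$ always halves the gap in at most $16n+1$ iterations. Fractions of at least $n^{-1/2+\epsilon}$ can require a number of iterations that is doubly exponential in a power of $n$, however they are selected. Part 3 of Corollary 12 shows likewise that the power of $n$ in the short step of [8] cannot be improved.

This gives a precise sense to the belief, discussed in [11], that centering is needed. Consider a feasible method that decreases the gap at every iteration, with a common step that is at least a fixed fraction of the way to the boundary. If the method is polynomial from central starting points, then no constant $\kappa$ can bound its normalized directions. It must sometimes change a complementarity product at a relative rate arbitrarily larger than that of the gap, as the usual centering term does.

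Our result has three limitations. The primal and dual step lengths are equal, as in [11], and we have not treated separate ones. The example repeats one constraint many times, which is what places the start on the central path. Finally, we have made no attempt to optimize the exponents $9$ and $10$ in (5).
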